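\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{remark}
\newtheorem{case}{Case}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Limits of Single Sample Prophet Inequalities for Uniform Matroids of Rank $2$ and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove limits on single-sample prophet inequalities for uniform matroids. The mechanisms may be randomized, and the arrival order is fixed and known. For rank $1$, Rubinstein, Wang and Weinberg showed that one sample per item gives the same worst-case guarantee as knowing the distributions. We show that this fails for every rank $k\ge2$. For rank $2$, no single-sample mechanism has guarantee $0.6228$, while $0.6268$ is achievable with known distributions. In the pointwise model, where Pashkovich and Sayutina obtained $1/2$ for rank $2$, no mechanism on eight or more items exceeds $69/116<0.595$. We also show that, for every $k\ge 2$ and $k+2$ items, the pointwise model is strictly harder than the model with independent samples.
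\end{abstract}

\section{Introduction}

We ask how much a gambler loses by seeing one sample from each distribution instead of the distributions themselves. There are $n$ items with independent nonnegative values $r_1\sim X_1,\ldots,r_n\sim X_n$ of finite mean, revealed in the order $1,\ldots,n$. The gambler accepts or rejects each item on arrival and may accept at most $k$ items. The prophet takes the $k$ largest values. A \emph{mechanism} for the single-sample prophet inequality (SSPI) knows $n$, $k$ and the order, may be randomized, and receives independent samples $s_1\sim X_1,\ldots,s_n\sim X_n$ in advance. It has \emph{guarantee} $c$ if its expected gain is at least $c$ times that of the prophet for all distributions.

Let $\sigma_k$ be the supremum of the guarantees that mechanisms achieve for every $n$. Let $\gamma_k$ be the same quantity for a gambler who knows the distributions. Clearly $\sigma_k\le\gamma_k$, and $\sigma_1=\gamma_1=1/2$ by~\cite{rww}.

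Pashkovich and Sayutina~\cite{ps} obtained the guarantee $1/2$ for $k=2$ and showed that deterministic mechanisms cannot improve on it. For randomized mechanisms, the best bound that we know of in the literature is the one inherited from full information, $\sigma_2\le\gamma_2\le 0.6269$ to four digits~\cite{jmz}. This leaves open whether one sample is as good as full information for rank $2$. We show that rank $1$ is the only rank for which it is.

\begin{theorem}\label{thm:main}
For every $k\ge2$ we have
\[
\gamma_k-\sigma_k\ \ge\ \frac{1-\sigma_k}{200(k+1)}\ >\ 0\,.
\]
For $k=2$ we have $\sigma_2<0.6228$ and $\gamma_2>0.6268$.
\end{theorem}

The guarantee in~\cite{ps} is \emph{pointwise}: it holds when an adversary fixes two values for each item and a fair coin decides which of them is the sample. For such guarantees we obtain a stronger bound.

\begin{theorem}\label{thm:pointwise}
For $k=2$ and $n\ge8$, no mechanism has a pointwise guarantee larger than $69/116<0.595$.
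\end{theorem}

Passing to the pointwise model is the usual first step in the analysis of an SSPI. Algorithm~\ref{alg} shows that this step can lose something. It breaks ties by attaching an independent uniform number from $[0,1]$ to every value that it sees.

\begin{algorithm}
\caption{Mechanism for rank $k$ and $k+2$ items, with parameter $c\le \frac{k}{k+1}$.}\label{alg}
\begin{algorithmic}[1]
\State Draw $\xi$ uniformly from $[0,1)$ and set $t_0=0$.
\State For $i\le k$, let $B_i$ be the event that $r_i<s_j$ for all $j\le k+1$ with $j\ne i$. Let $B_{k+1}$ be the event that $r_{k+1}<r_j$ for all $j\le k$.
\State On the arrival of item $i\le k+1$, set $x_i=0$ if $B_i$ occurs and $x_i=c$ otherwise. On the arrival of item $k+2$, set $x_{k+2}=\min\{1,k-t_{k+1}\}$.
\State Set $t_i=t_{i-1}+x_i$, and accept item $i$ if $[t_{i-1},t_i)$ contains a point of $\xi+\mathbb Z$.
\end{algorithmic}
\end{algorithm}

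\begin{theorem}\label{thm:separation}
Let $k\ge2$ and $n=k+2$, with a fixed and known order. No mechanism has a pointwise guarantee larger than $(k+1)/(k+3)$, and for $k\ge3$ Algorithm~\ref{alg} attains this bound. With independent samples, Algorithm~\ref{alg} with a suitable $c$ has a strictly larger guarantee. For $k=2$ it achieves $103/167>0.616$, against the pointwise bound $3/5$.
\end{theorem}

All our upper bounds allow mechanisms to use the numerical values, and they remain valid when the adversary has more control over the order, as in~\cite{ps}. We do not determine $\sigma_2$, and we do not claim that the constants in Theorems~\ref{thm:main} and~\ref{thm:pointwise} are tight.

The bad example in~\cite{ps} ends with one item that may be huge, which forces the gambler to keep one slot free. We end with several such items of rapidly growing size. With constant probability the samples show none of them, and so the gambler must also keep a \emph{second} slot free. We then show that a gambler with known distributions can turn this reserve into a better guarantee.

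\subsection{Previous works}

Single-sample prophet inequalities were introduced in~\cite{akw}, where the guarantee $1-O(1/\sqrt k)$ was obtained for uniform matroids of rank $k$. In~\cite{ps} it was conjectured that using the $k$-th largest sample as a threshold gives $1/2$ for every $k$, and this was proved in~\cite{nw}. Recently, in~\cite{rankone} the guarantee $1/2$ was obtained for all matroids under a fixed order. Thus, over the class of all matroids, one sample is as good as full information.

Pointwise guarantees were defined in~\cite{caramanis}. The same model appears as the two-sided game of Googol~\cite{googol} and as the two-faced model~\cite{knr}. We are not aware of an earlier separation between this model and independent samples for the expected gain.

With known distributions, the ``magician'' of~\cite{alaei} gives $\gamma_k\ge1-1/\sqrt{k+3}$. In~\cite{jmz} the tight guarantees against the ex-ante relaxation were found. They are $0.6148$ for $k=2$ and at least $0.674$ for $3\le k\le8$, see~\cite[Table 1]{jmz}. The only consequence of these results that we use is
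\begin{equation}\label{eq:known}
\gamma_k\ge0.674\qquad\text{for all }k\ge3\,.
\end{equation}

The closest work to Theorem~\ref{thm:main} is~\cite{dln}. There it was shown that for $k\ge2$ no constant number of samples gives an optimal online \emph{contention resolution scheme}. As its authors point out, contention resolution from samples is a different problem from the prophet inequality: for $k=1$, one sample gives the guarantee $1/2$ for the latter but not for the former. So their impossibility does not apply to our setting.

We borrow several tools. The instance in Lemma~\ref{lm:sigma2} adapts the one behind the bound $0.6269$ in~\cite{jmz}. Lemma~\ref{lm:duality} is a duality argument of the kind used in~\cite{ls,jmz2}. Lemma~\ref{lm:compare} is a convex-order form of the optimality of the magician~\cite{jmz}, and Lemma~\ref{lm:invariant} sharpens the ``sand'' invariant of~\cite{alaei}. Lemma~\ref{lm:gamma2} combines the revenue and surplus accounting of~\cite{kw} with the spreading of distributions from~\cite{hk}; we need it as a tool and claim no priority for it. The rounding in Algorithm~\ref{alg} is systematic sampling~\cite{madow}.

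\subsection{Model}

We write $\OPT$ for the expected gain of the prophet, and we say that the gambler has $k$ \emph{slots}. A \emph{policy} is a randomized online rule that may depend on the distributions. To bound $\gamma_k$ from below it is enough to consider finitely supported distributions, because values can be rounded down to a finite set with an arbitrarily small loss in $\OPT$. For such distributions every policy is a mixture of finitely many deterministic ones, so the policies form a compact convex set.

In the pointwise model, item $i$ has a \emph{pair} $(y_i,z_i)$ with $y_i\ge z_i\ge0$. Independently for each $i$, the pair $(s_i,r_i)$ is $(y_i,z_i)$ or $(z_i,y_i)$ with equal probability. A mechanism has \emph{pointwise guarantee} $c$ if it gains at least $c\cdot\OPT$ in expectation for every choice of pairs.

Our pointwise examples contain equal values, but this is not essential. Suppose that a mechanism has its guarantee only when all $2n$ values are distinct. Add independent noise, uniform in $[0,\zeta]$, to every value that it sees. Then the guarantee holds for all pairs up to an additive error $k\zeta$, and the proofs in Section~\ref{sec:pointwise} give the same bounds as $\zeta\to0$.

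\subsection{Bad Examples in the Pointwise Model}\label{sec:pointwise}

\begin{lemma}\label{lm:pwreserve}
Consider a mechanism for $n+2$ items with pointwise guarantee $c$. Fix any pairs for the first $n$ items, and let the last two pairs be $(0,0)$. Then the number $U$ of accepted items among the first $n$ satisfies
\[
\Pr[U=k]\le1-c\qquad\text{and}\qquad \E U\le k+1-3c\,.
\]
\end{lemma}

\begin{proof}
Consider the run in which the last two samples are $0$ and the last two realizations are $M$ and $M^2$, where $M\to\infty$. In this run $U$ has the same distribution as in the statement. Let $A_1$ and $A_2$ indicate that items $n+1$ and $n+2$ are accepted in this run.

First let the last two pairs be $(M,0)$ and $(0,0)$. Then $\OPT\ge M/2$. When $M$ is realized, the mechanism behaves up to item $n+1$ as in the run above. So it gains at most $M\,\E A_1/2+O(1)$, and hence $\E A_1\ge c-o(1)$.

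Next let the last two pairs be $(M,0)$ and $(M^2,0)$. Then $\OPT\ge M^2/2$. With probability $1/4$ we are in the run above, and with probability $1/4$ the value $M^2$ is realized while $M$ is a sample. So the mechanism gains at most $M^2(\E A_2+1)/4+O(M)$, and hence $\E A_2\ge2c-1-o(1)$.

Both bounds now follow from $U+A_1+A_2\le k$.
\end{proof}

\begin{lemma}\label{lm:pwbounds}
A pointwise guarantee $c$ for $k+2$ items satisfies $c\le(k+1)/(k+3)$. A pointwise guarantee $c$ for $k=2$ and eight items satisfies $c\le69/116$.
\end{lemma}

\begin{proof}
For the first bound, take $k$ pairs $(1,1)$ followed by two pairs $(0,0)$. The guarantee requires $\E U\ge kc$, so $kc\le k+1-3c$ by Lemma~\ref{lm:pwreserve}.

For the second bound, give items $1$ and $2$ the pair $(1,1)$. Give the pair $(2,0)$ to a uniformly random set of $J$ items among $3,4,5,6$, and give $(0,0)$ to all other items. The guarantee and Lemma~\ref{lm:pwreserve} hold for each such set, and so they hold on average.

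Let $N$ be the number of realizations equal to $2$. It is binomial with parameters $J$ and $1/2$, and $\OPT=2+\E\min\{2,N\}$. Let $U$ be the number of accepted items among the first six, and let $V$ be the number of accepted items among the first two. Given $N$, the samples equal to $2$ form a uniformly random subset of $\{3,4,5,6\}$ of size $J-N$. Since $r_1=r_2=1$ always, we have $\E[V\mid N]=u_{J-N}$ for some numbers $u_0,\ldots,u_4\ge0$ that do not depend on $J$.

The gain is at most $2U-V$, and it equals $V$ when $N=0$. We also have $U\le1+\mathbf 1[U=2]$. So Lemma~\ref{lm:pwreserve} gives two inequalities:
\begin{align}
c\cdot\OPT&\le 2\Pr[N\ge1]+2(1-c)-\E[V;N\ge1]+\E[V;N=0]\,,\label{eq:pw1}\\
c\cdot\OPT&\le 6(1-c)-\E V\,.\label{eq:pw2}
\end{align}
We consider four values of $J$.
\begin{enumerate}
\item $J=0$. Here $\OPT=2$ and the expected gain is $u_0$. So $u_0\ge2c$.
\item $J=1$. Here $\OPT=5/2$, and~\eqref{eq:pw1} gives $u_1\ge u_0+9c-6\ge11c-6$.
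\item $J=2$. Here $\OPT=3$, and~\eqref{eq:pw1} gives $u_2\ge u_0+2u_1+20c-14\ge44c-26$.
\item $J=4$. Here $\OPT=58/16$, and~\eqref{eq:pw2} gives $u_0+4u_1+6u_2\le96-154c$.
\end{enumerate}
Hence $310c-180\le96-154c$, which is $c\le69/116$.
\end{proof}

\subsection{Bad Example with Independent Samples}

With independent samples, a huge value can occur both as a sample and as a realization, or as neither. The two extra items of Lemma~\ref{lm:pwreserve} are then less effective, and we use a long sequence of rare items instead.

\begin{lemma}\label{lm:reserve}
Let $\mu>0$ and let $X_1,\ldots,X_n$ be finitely supported. There is a policy with expected gain at least $\sigma_k\cdot\OPT$ whose number $D$ of unused slots satisfies
\begin{equation}\label{eq:reserve}
\E\min\{D,N+1\}\ \ge\ 1+\mu-(1-\sigma_k)(2e^\mu-1)\,,
\end{equation}
where $N$ is an independent Poisson variable with mean $\mu$.
\end{lemma}

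\begin{proof}
Fix $c<\sigma_k$ and an integer $m>\mu$, and let $q=\mu/m$. Take a mechanism for $n+m+1$ items with guarantee $c$. We call the last $m+1$ items \emph{extra}. Our policy draws samples from $X_1,\ldots,X_n$, sets all extra samples to $0$, and follows the mechanism on the first $n$ items. The extra items could be identically $0$, so this policy gains at least $c\cdot\OPT$.

Continue this run as follows. Independently for $j=1,\ldots,m+1$, let $r_{n+j}$ be $M^j$ with probability $q$ and $0$ otherwise, where $M\to\infty$. Let $a_j$ be the probability that item $n+j$ is accepted in this run, given $r_{n+j}=M^j$.

Now consider the instance in which the first $j$ extra items have these distributions and the remaining ones are identically $0$. The prophet gains at least $qM^j$. With probability $(1-q)^j$ all extra samples are $0$, and then the mechanism behaves up to item $n+j$ as in the run above. So its expected gain is at most
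\[
qM^j\bigl(1-(1-q)^j(1-a_j)\bigr)+o(M^j)\,.
\]
Therefore $a_j\ge1-(1-c)(1-q)^{-j}-o(1)$.

Return to the run with zero extra samples. Among the first $m$ extra items, let $N_m$ be the number of nonzero ones, and let $A$ be the number of accepted nonzero ones. Let $Z$ indicate that a slot is free when the last item arrives. Then
\[
A+Z\le\min\{D,N_m+1\},\qquad \E A=q\sum_{j=1}^m a_j,\qquad \E Z\ge a_{m+1}\,.
\]
The variables $D$ and $N_m$ are independent, and their distributions do not depend on $M$. Using $q\sum_{j=1}^m(1-q)^{-j}=(1-q)^{-m}-1$, we obtain
\[
\E\min\{D,N_m+1\}\ge1+\mu-(1-c)\bigl((1-q)^{-m}-1+(1-q)^{-m-1}\bigr)\,.
\]
Finally, let $m\to\infty$ and $c\to\sigma_k$ along a sequence for which the policies converge.
\end{proof}

\begin{lemma}\label{lm:sigma2}
We have $\sigma_2<0.6228$.
\end{lemma}

\begin{proof}
Fix $\lambda,\mu>0$ and a large integer $\ell$, and let $b=1-e^{-\mu}(1-\lambda/\ell)^\ell$. The first two items have value $b$. Each of the next $\ell$ items has value $1$ with probability $\lambda/\ell$ and value $0$ otherwise. At the end, pay the gambler a bonus of $0$, $1$ or $2-e^{-\mu}$ when $D$ is $0$, $1$ or $2$, respectively. The expected bonus is the left side of~\eqref{eq:reserve}.

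If the gambler accepts one of the first two items, then gain and bonus add up to at most $1+b$. Otherwise they add up to at most $2$, and to at most $2-e^{-\mu}$ if no item has value $1$. In expectation this is again at most $1+b$. So Lemma~\ref{lm:reserve} gives
\[
\sigma_2\cdot\OPT+1+\mu-(1-\sigma_2)(2e^\mu-1)\le1+b\,.
\]
As $\ell\to\infty$, we have $b\to1-e^{-\lambda-\mu}$ and $\OPT\to2-(2+\lambda)e^{-2\lambda-\mu}$. Hence
\[
\sigma_2\le\frac{2e^\mu-\mu-e^{-\lambda-\mu}}{2e^\mu+1-(2+\lambda)e^{-2\lambda-\mu}}\,.
\]
For $\lambda=6/5$ and $\mu=1/6$, the right side is less than $1.9412/3.1169<0.6228$.
\end{proof}

\subsection{Expected Gain of Prophet}

Fix finitely supported distributions and a tie-breaking rule for the prophet. Let $\pi_i(x)$ be the probability that the prophet takes item $i$, given $r_i=x$. Then
\begin{equation}\label{eq:prophet}
\OPT=\sum_{i=1}^n\E[\pi_i(r_i)\,r_i]\qquad\text{and}\qquad\sum_{i=1}^n\E[\pi_i(r_i)]\le k\,.
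\end{equation}
The next lemma lets us compare the gambler with the prophet one value at a time.

\begin{lemma}\label{lm:duality}
For every $\mu>0$ there is a policy that satisfies~\eqref{eq:reserve} and that, for all $i$ and $x$, accepts item $i$ with probability at least $\sigma_k\pi_i(x)$ given $r_i=x$.
\end{lemma}

\begin{proof}
For each policy satisfying~\eqref{eq:reserve}, form the vector $(\alpha_i(x))_{i,x}$ of its conditional acceptance probabilities. These vectors form a nonempty compact convex set $K$. Suppose that no point of $K$ dominates $\sigma_k\pi$. By the separation theorem, there are numbers $v_i(x)\ge0$ such that
\[
\sum_i\E[\alpha_i(r_i)v_i(r_i)]<\sigma_k\sum_i\E[\pi_i(r_i)v_i(r_i)]\qquad\text{for all }\alpha\in K\,.
\]
Consider the instance with values $v_i(r_i)$. The sum on the right is the expected value of a feasible offline selection in this instance, so it is at most the expected gain of its prophet. Lemma~\ref{lm:reserve}, applied to this instance, then gives a point of $K$ that violates the inequality.
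\end{proof}

\subsection{Expected Gain of Gambler with Full Information}

Given \emph{rates} $a_i(x)\in[0,1]$, the \emph{magician} accepts item $i$ with probability $a_i(x)$ given $r_i=x$, and does so on the runs in which it has accepted the fewest items. We do not impose the capacity $k$ on it.

Formally, let $U_i$ be the number of items that it accepts among the first $i$, and let $F_i(j)=\Pr[U_i\le j]$ for $j\in\mathbb Z$. The magician randomizes so that
\begin{equation}\label{eq:magician}
\Pr[\,i\text{ is accepted and }U_{i-1}\le j\mid r_i=x\,]=\min\{a_i(x),F_{i-1}(j)\}
\end{equation}
for all $j$. With $h_i(t)=\E\min\{a_i(r_i),t\}$, this gives
\begin{equation}\label{eq:recursion}
F_i(j)=F_{i-1}(j)-h_i(F_{i-1}(j))+h_i(F_{i-1}(j-1))\,.
\end{equation}
The function $h_i$ is concave, and both $h_i(t)$ and $t-h_i(t)$ are nondecreasing.

\begin{lemma}\label{lm:compare}
The magician has the following two properties.
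\begin{enumerate}
\item Suppose that a policy accepts each item $i$ with probability at least $a_i(x)$ given $r_i=x$. Let $\widetilde U_i$ be the number of items that it accepts among the first $i$. Then $\E(U_n-j)^+\le\E(\widetilde U_n-j)^+$ for all $j\in\mathbb Z$.
\item If $F'_n$ corresponds to rates $a'\ge a$, then for all $j$ we have
\[
F'_n(j)\ge F_n(j)-\sum_i\E[a'_i(r_i)-a_i(r_i)]\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, we use induction on $i$. Write $H(j)=\E(U_{i-1}-j)^+$ and $\widetilde H(j)=\E(\widetilde U_{i-1}-j)^+$. Both $U_{i-1}$ and $\widetilde U_{i-1}$ are independent of $r_i$. By~\eqref{eq:magician} and the identity $H(j-1)-H(j)=1-F_{i-1}(j-1)$, we have
\begin{align*}
\E[(U_i-j)^+\mid r_i=x]&=H(j)+\bigl(a_i(x)-F_{i-1}(j-1)\bigr)^+\\
&=\max\{H(j),\,H(j-1)-1+a_i(x)\}\,.
\end{align*}
For the other policy, $(\widetilde U_i-j)^+$ is at least $(\widetilde U_{i-1}-j)^+$. It is also at least $(\widetilde U_{i-1}-j+1)^+-\mathbf 1[i\text{ is rejected}]$. So its conditional expectation is at least the same maximum with $\widetilde H$ in place of $H$. This completes the induction.

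For the second part, the right side of~\eqref{eq:recursion} is nondecreasing in $F_{i-1}(j)$ and in $F_{i-1}(j-1)$. It is nonincreasing in the rates, because $F_{i-1}(j-1)\le F_{i-1}(j)$. So $F'_n\le F_n$ by induction. The nonnegative differences $F_n(j)-F'_n(j)$ sum over $j$ to the difference of the expected numbers of accepted items, which is $\sum_i\E[a'_i(r_i)-a_i(r_i)]$.
\end{proof}

Next we show that the distribution of $U_i$ cannot be too spread out. Fix $c\in(0,1)$ and let
\[
G(t)=-\ln(1-t)-t=\sum_{j\ge2}t^j/j\,.
\]
The ratio $G(t)/t$ increases from $0$ to $\infty$ on $(0,1)$, so there is a unique $\tau\in(0,1)$ with $G(\tau)/\tau=(1-c)/c$. Let $\theta=1-\tau$ and define
\[
\varphi(v):=\begin{cases}
v/\theta&\qquad\text{if}\quad0\le v\le\theta c\\
1-\dfrac c\tau\,G\Bigl(1-\dfrac vc\Bigr)&\qquad\text{if}\quad\theta c\le v\le c\\
1&\qquad\text{if}\quad c\le v\le1\,.
\end{cases}
\]
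The pieces agree at the breakpoints, with $\varphi(\theta c)=c$. Differentiating each piece gives
\begin{equation}\label{eq:ode}
\varphi'(v)=\frac{\min\{\varphi(v),c\}-v}{\tau v}\qquad\text{for }0<v<c\,.
\end{equation}
So $\varphi'$ equals $1/\theta$ up to $\theta c$ and then decreases to $0$. In particular, $\varphi$ is nondecreasing and concave.

\begin{lemma}\label{lm:invariant}
If all rates are at most $c$, then $F_i(j)\ge\varphi(F_i(j-1))$ for all $i$ and $j$.
\end{lemma}

\begin{proof}
The statement holds for $i=0$. For the induction step, let $u$, $v$, $w$ be the values of $F_{i-1}$ at $j-2$, $j-1$, $j$, so that $v\ge\varphi(u)$ and $w\ge\varphi(v)$. Let $h=h_i$, and note that $h$ is constant on $[c,1]$. By~\eqref{eq:recursion}, we need to show that $w'\ge\varphi(v')$, where
\[
v'=v-h(v)+h(u)\qquad\text{and}\qquad w'=w-h(w)+h(v)\,.
\]
If $v=0$, then $v'=0$. If $v\ge c$, then $w=1$ and $h(w)=h(v)$, so $w'=1$. In both cases we are done.

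Now let $0<v<c$, and let $\beta\ge0$ be the right derivative of $h$ at $v$. From $\varphi(u)\le v<c$ we get $u\le\theta v$. Since $h$ is concave, $v-v'\ge\beta(v-u)\ge\beta\tau v$. By the concavity of $\varphi$ and~\eqref{eq:ode},
\[
\varphi(v')\le\varphi(v)-\varphi'(v)\,\beta\tau v=\varphi(v)-\beta\bigl(\min\{\varphi(v),c\}-v\bigr)\,.
\]
On the other hand, $t-h(t)$ is nondecreasing, and $h$ is concave and constant on $[c,1]$. So
\[
w'\ge\varphi(v)-h\bigl(\min\{\varphi(v),c\}\bigr)+h(v)\ge\varphi(v)-\beta\bigl(\min\{\varphi(v),c\}-v\bigr)\,.\qedhere
\]
\end{proof}

For rank $2$ we use a direct estimate instead.

\begin{lemma}\label{lm:gamma2}
We have $\gamma_2>0.6268$.
\end{lemma}

\begin{proof}
Assume that $\OPT>0$, and scale the values so that $\sum_i\E(r_i-1)^+=1$. Let $Y_i=\min\{r_i,1\}$. Define $V_{n+1}=0$ and $V_i=\E\max\{Y_i,V_{i+1}\}$, and let $b=V_1\le1$ and $x=1-b$.

The gambler accepts the first item with $Y_i\ge V_{i+1}$, and after that the next item with $r_i>1$. Split each accepted value as $Y_i+(r_i-1)^+$. The first accepted $Y_i$ has expectation $b$, and the second one, if it exists, equals $1$. Every item with $r_i>1$ is accepted when a slot is free, and whether a slot is free on its arrival is independent of $r_i$. So the expected gain is at least
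\[
b+\Pr[D=0]+\Pr[D\ge1]\sum_i\E(r_i-1)^+=2-x\,.
\]

If $x=0$, we are done because $\OPT\le3$. Otherwise, let $W_i=(Y_i-b)^+/x\in[0,1]$ and $p_i=\E W_i$. Since $1-V_{i+1}\ge x$, we have
\[
\frac{1-V_i}{1-V_{i+1}}=\E\min\Bigl\{1,\frac{1-Y_i}{1-V_{i+1}}\Bigr\}\le\E\min\Bigl\{1,\frac{1-Y_i}{x}\Bigr\}=1-p_i\,.
\]
Hence $x\le P$, where $P=\prod_i(1-p_i)$.

Let $L$ be a sum of independent Bernoulli variables with means $p_i$. The sum of the two largest coordinates of a vector is a convex function. So the two largest $W_i$ have expected sum at most $\E\min\{2,L\}$. We have $\Pr[L=0]=P$ and $\Pr[L=1]=P\sum_i\frac{p_i}{1-p_i}\ge-P\ln P$. As $t(2-\ln t)$ increases on $(0,1]$, this gives $\E\min\{2,L\}\le2-x(2-\ln x)$. Since $r_i\le(r_i-1)^++b+xW_i$, we get
\[
\OPT\le1+2b+x\,\E\min\{2,L\}\le3-x^2(2-\ln x)\,.
\]
The function $x^2(2-\ln x)$ is convex on $(0,1]$. Its tangent at $x_0=e^{-1.23}$ is $5.46\,x_0x-2.23\,x_0^2$, which is at least $1.5959x-0.1906$. So $\OPT\le1.5953(2-x)$, and $1/1.5953>0.6268$.
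\end{proof}

\subsection{Expected Gain of Gambler with $k+2$ Items}

We now analyze Algorithm~\ref{alg}. All comparisons use the random tie-breakers, and we let the prophet use the same ones.

\begin{lemma}\label{lm:alg}
Algorithm~\ref{alg} accepts at most $k$ items. In both the pointwise and the independent model, it gains at least $c\cdot\OPT$ on every instance with $\E x_{k+2}\ge c$.
\end{lemma}

\begin{proof}
We have $t_{k+1}\le(k+1)c\le k$, so $0\le x_i\le1$ for all $i$ and $t_{k+2}\le k$. Thus at most $k$ items are accepted. Given all values and tie-breakers, item $i$ is accepted with probability $x_i$.

Let $i\le k+1$. In both models the items are independent, and $s_j$ has the same distribution as $r_j$. So, given $r_i$, the probability of $B_i$ equals the probability that $r_i$ is the smallest of $r_1,\ldots,r_{k+1}$. The prophet does not take item $i$ in that event. Hence, given $r_i$, the gambler accepts item $i$ with at least $c$ times the probability with which the prophet does. The same holds for item $k+2$, because $x_{k+2}$ is independent of $r_{k+2}$.
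\end{proof}

\begin{lemma}\label{lm:last}
Let $c_0=(k+1)/(k+3)$. For $k\ge3$ and $c=c_0$, we have $\E x_{k+2}\ge c$ on all pointwise instances. For each $k\ge2$ there is $c>c_0$ such that $\E x_{k+2}\ge c$ on all instances with independent samples. For $k=2$ we may take $c=103/167$.
\end{lemma}

\begin{proof}
Let $Q$ be the number of events among $B_1,\ldots,B_{k+1}$ that occur. Then $x_{k+2}=\min\{1,k-c(k+1-Q)\}$, and the distribution of $Q$ does not depend on $c$.

\begin{case} $k\ge3$.

For $c=c_0$, we have $x_{k+2}=2c_0-1$ if $Q=0$. If $Q\ge1$, then $x_{k+2}=1$ because $k(1-c_0)\ge1$. So
\begin{equation}\label{eq:last}
\E x_{k+2}=1-2(1-c_0)\Pr[Q=0]\,.
\end{equation}
Consider the smallest of the $2k+2$ samples and realizations of the first $k+1$ items. With probability $1/2$ it is a realization $r_i$, and then $B_i$ occurs. So $\Pr[Q=0]\le1/2$, which proves the pointwise statement.

Now let the samples be independent. The tie-breakers remove all atoms, so there is a cutoff that all of $r_1,\ldots,r_{k+1}$ exceed with probability exactly $1/e$. Let $p_i$ be the probability that $r_i$ is below the cutoff. Let $g_i$ be the probability that it is the only one of these realizations below the cutoff. Then
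\[
\sum_i g_i=\frac1e\sum_i\frac{p_i}{1-p_i}\ge-\frac1e\sum_i\ln(1-p_i)=\frac1e\,.
\]
With probability $g_i^2/2$, we have $s_i<r_i$ and these are the only two of the $2k+2$ values below the cutoff. These events are disjoint. In each of them the smallest value is a sample, and yet $B_i$ occurs. By the Cauchy--Schwarz inequality,
\[
\Pr[Q=0]\le\frac12-\frac12\sum_i g_i^2\le\frac12-\frac1{2e^2(k+1)}\,.
\]
So~\eqref{eq:last} exceeds $c_0$ by a positive amount that depends only on $k$. Since $x_{k+2}$ is $(k+1)$-Lipschitz in $c$ and $c_0<k/(k+1)$, a slightly larger $c$ works for all distributions.
\end{case}

\begin{case} $k=2$, with independent samples and $c=103/167$.

We have $\E Q=1$, since exactly one of $r_1,r_2,r_3$ is the smallest. As $1/2\le c\le2/3$, checking $Q=0,1,2,3$ shows that
\[
x_4\ge2-c(3-Q)-(1-c)\binom Q2\,.
\]
Therefore $\E x_4\ge(1-c)\bigl(2-\sum_{i<j}\Pr[B_i\cap B_j]\bigr)$. Let $q=\Pr[B_3]$.

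For $i=1,2$, the events $B_i$ and $B_3$ share only the variable $r_i$. The conditional probability of $B_i$ is nonincreasing in $r_i$, and that of $B_3$ is nondecreasing. So the two events are negatively correlated, and
\[
\Pr[B_1\cap B_3]+\Pr[B_2\cap B_3]\le(1-q)q\,.
\]

The events $B_1$ and $B_2$ share only $s_3$. Let $\beta_1$ and $\beta_2$ be their probabilities given $s_3$. Then $\beta_1+\beta_2\le\Pr[r_1<s_2]+\Pr[r_2<s_1]=1$, so $\beta_1\beta_2\le(\beta_1+\beta_2)/4$. Thus $\Pr[B_1\cap B_2]\le(1-q)/4$.

The three probabilities sum to at most $(1-q)(q+1/4)\le25/64$. Hence $\E x_4\ge(1-c)\cdot103/64=c$.
\end{case}
\end{proof}

\subsection{Putting Everything Together}

Theorem~\ref{thm:pointwise} follows from Lemma~\ref{lm:pwbounds}, after adding items with the pair $(0,0)$ when $n>8$. Theorem~\ref{thm:separation} follows from Lemmas~\ref{lm:pwbounds}, \ref{lm:alg} and~\ref{lm:last}. It remains to prove Theorem~\ref{thm:main}.

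\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c=\sigma_k$ and $\varepsilon=1-c$. Consider $k$ items of value $1$, followed by an item of value $1/p$ with probability $p\to0$ and $0$ otherwise. This instance shows that $c\le\gamma_k\le k/(k+1)$, so $\varepsilon>0$.

For $k=2$, Lemmas~\ref{lm:sigma2} and~\ref{lm:gamma2} give the stated bounds, and the gap exceeds $0.004>1/600$. For $k\ge3$ and $c<2/3$, the gap exceeds $0.007>1/800$ by~\eqref{eq:known}. So we may assume that $k\ge3$ and $c\ge2/3$.

Fix finitely supported distributions, and run the magician with rates $a_i(x)=c\,\pi_i(x)$. Let $w=F_n(k-1)$ and $v=F_n(k-2)$, and let $\mu=0.07$.

\begin{claim}\label{claim1}
We have $w\ge c+\mu(c-v-\varepsilon)-0.0051\,\varepsilon$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim1}]
We compare the magician with the policy from Lemma~\ref{lm:duality}, using the first part of Lemma~\ref{lm:compare}. That policy accepts at most $k$ items, so taking $j=k$ shows that $U_n\le k$. For every integer $\ell\ge1$ we have $\min\{k-U_n,\ell\}=\ell-(U_n-k+\ell)^+$. So taking $j=k-\ell$ shows that~\eqref{eq:reserve} also holds for $D=k-U_n$.

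Since $\min\{D,N+1\}\le\mathbf 1[D\ge1]+N\cdot\mathbf 1[D\ge2]$, we obtain
\[
w+\mu v\ge1+\mu-\varepsilon(2e^\mu-1)=c+\mu(c-\varepsilon)-2\varepsilon(e^\mu-1-\mu)\,.
\]
Finally, $2(e^\mu-1-\mu)<0.0051$.
\end{proof}

\begin{claim}\label{claim2}
The number $\tau$ in the definition of $\varphi$ satisfies $c\tau\ge1.16\,\varepsilon$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim2}]
If $\tau\ge0.58$, this follows from $c\ge2\varepsilon$. The function $G(t)/t$ is convex, tends to $0$ at $0$, and is less than $1/2$ at $t=0.58$. So if $\tau<0.58$, then $\varepsilon/c=G(\tau)/\tau\le\tau/1.16$.
\end{proof}

\begin{claim}\label{claim3}
We have $w\ge c+\varepsilon/200$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim3}]
If $c-v\ge1.15\,\varepsilon$, then Claim~\ref{claim1} gives
\[
w-c\ge(0.0105-0.0051)\,\varepsilon\ge\varepsilon/200\,.
\]
Otherwise we use $w\ge\varphi(v)$, which holds by Lemma~\ref{lm:invariant}. If $v\ge c$, then $w=1$. If $v<c$, then $t=1-v/c$ satisfies $t\le\frac{115}{116}\tau$ by Claim~\ref{claim2}. Since $G$ is convex and $G(0)=0$, we get
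\[
1-w\le\frac c\tau\,G(t)\le\frac{115}{116}\cdot\frac c\tau\,G(\tau)=\frac{115}{116}\,\varepsilon\,,
\]
and so $w-c\ge\varepsilon/116$.
\end{proof}

Now let $\delta=\varepsilon/(200(k+1))$, and run the magician with the larger rates $a'_i(x)=(c+\delta)\pi_i(x)$. By the second part of Lemma~\ref{lm:compare}, by~\eqref{eq:prophet} and by Claim~\ref{claim3},
\[
F'_n(k-1)\ge c+\frac\varepsilon{200}-k\delta=c+\delta\,.
\]
The sequence $F'_i(k-1)$ is nonincreasing in $i$, so $F'_{i-1}(k-1)\ge a'_i(x)$ for all $i$ and $x$. By~\eqref{eq:magician}, this magician accepts an item only when it holds at most $k-1$ items, so it is a feasible policy. By~\eqref{eq:prophet}, its expected gain is $(c+\delta)\OPT$. The distributions were arbitrary, and so $\gamma_k\ge\sigma_k+\delta$.
\end{proof}

\end{document}
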